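\documentclass[oribibl]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\boxend}{\hfill $\Box$}
\newcommand{\RA}{\mathit{RA}}
\newcommand{\LHS}{\mathit{LHS}}
\newcommand{\RHS}{\mathit{RHS}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tp}[1]{\langle #1\rangle}

\begin{document}

\title{Query Answering under a Linear Pair of Matching Dependencies with Overlapping Right-Hand Sides Can Be PSPACE-Complete or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Matching dependencies (MDs) are rules that say which values in a database must be made equal when certain other values are similar. Bertossi and Gardezi studied resolved query answering under linear pairs, the smallest acyclic sets of interacting MDs, assuming that the two right-hand sides are disjoint. The chase then stops after two steps. We show how high the data complexity can rise without this assumption. For a fixed linear pair whose right-hand sides share one attribute, answering an atomic query is PSPACE-complete when similarity is equality. It is undecidable when similarity is edit distance at most one, or a threshold on the difference of natural numbers. Another linear pair gives undecidability with transitive similarities only. Finally, for each finite list of polynomial-time similarities there is one linear pair to which resolved answering of every conjunctive query, under every set of MDs over these similarities, reduces in polynomial time.
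\end{abstract}

\section{Introduction}

Entity resolution is the task of finding the records in a database that describe the same object, and of reconciling their values. \emph{Matching dependencies} (MDs) \cite{Fan09} specify this task declaratively. Under the semantics of \cite{GBK12}, they are enforced by a chase, and the preferred outcomes are those that change the fewest values. The \emph{resolved answers} to a query are the answers common to all preferred outcomes.

Bertossi and Gardezi \cite{BG13a,BG13b} investigated the complexity of computing these answers for acyclic sets of MDs. Their basic case is the \emph{linear pair}: the first MD writes an attribute that the second one reads, and no MD reads an attribute that the second one writes. Their hardness theorem and their dichotomy for such pairs both assume that no attribute is written by both MDs. Ordinary cleaning rules can violate this assumption.

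\begin{example}\label{ex:emp}
Let $R$ store an employee's identifier ($I$), name ($C$) and phone ($G$), with the identifier ($J$) and name ($B$) of the employee's manager. A manager's name should agree with the manager's own record. Two records with the same phone and similar manager names should have the same name:
\begin{align*}
m_1\colon\ & R[J]=R[I]\ \rightarrow\ R[B]\doteq R[C],\\
m_2\colon\ & R[G]=R[G]\wedge R[B]\approx R[B]\ \rightarrow\ R[C]\doteq R[C].
\end{align*}
This is a linear pair in which both MDs write $C$. Take $\approx$ to be equality, and consider this instance.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|}
$R$ & $I$ & $J$ & $G$ & $B$ & $C$\\ \hline
$t_1$ & 1 & 1 & 555 & Ann & Ann\\
$t_2$ & 2 & 8 & 555 & Ann & Bob\\
$t_3$ & 1 & 1 & 777 & Ann & Ann\\
$t_4$ & 3 & 9 & 777 & Bob & Ann
\end{tabular}
\end{center}
Rule $m_1$ ties together the four names in $t_1$ and $t_3$. Rule $m_2$ matches them with $t_2[C]$, so they may all become Bob. It then matches them with $t_4[C]$, so they may all become Ann again. The chase can go on forever. \boxend
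\end{example}

We prove that this feedback can carry out arbitrary computations, and that the minimality of changes can force it to. For the pair in Example~\ref{ex:emp} and the query that returns $R$, resolved query answering is PSPACE-complete with equality, and undecidable with edit distance at most one. A pair of the same kind with more attributes is as hard as any set of MDs, cyclic or not, over the same polynomial-time similarities. The results are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:sim} and~\ref{sec:proofs}.

\section{Preliminaries}

All attributes range over one infinite domain, which is $\mathbb N$ or the set of words over a finite alphabet. A \emph{similarity} is a reflexive and symmetric relation on the domain. An MD $m$ has the form
\[
\bigwedge_i R[A_i]\approx_i S[B_i]\ \rightarrow\ \bigwedge_j R[C_j]\doteq S[E_j],
\]
where the predicates $R$ and $S$ may coincide. The sets of attributes on its two sides are $\LHS(m)$ and $\RHS(m)$. The \emph{MD graph} of a finite set $M$ of MDs has an edge from $m$ to $m'$ when $\RHS(m)\cap\LHS(m')\neq\emptyset$. A set $\{m_1,m_2\}$ is a \emph{linear pair} if the only edge goes from $m_1$ to $m_2$. In particular, there are no loops.

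Tuples have fixed identifiers, and a \emph{position} is a pair $(t,A)$ of a tuple and an attribute. If tuples $t,t'$ of an instance, possibly equal, satisfy the left-hand side of $m\in M$, then $m$ \emph{links} $(t,C_j)$ and $(t',E_j)$ for every $j$. A \emph{class} is a connected component of the undirected graph of all links. It is \emph{uniform} if all its positions hold the same value.

We use the chase of \cite{GBK12,BG13a}; see \cite[Definitions 2, 3 and 5]{GB11}. There, a position is \emph{modifiable} if it is linked to a position with a different value or, recursively, to a modifiable position. This means that its class is not uniform. A step must make linked positions equal, and may change only modifiable ones. Thus a \emph{chase step} $D\mapsto D'$ gives each non-uniform class of $D$ one arbitrary value, and changes nothing else.

An instance is \emph{stable} if all its classes are uniform. A \emph{resolved instance} of $D$ is a stable instance reached from $D$ in finitely many steps. One always exists: if a single value is used for all updates, the number of positions holding it grows at each step. The \emph{cost} of a resolved instance is the number of positions in which it differs from $D$. Those of least cost are the \emph{minimally resolved instances} (MRIs). For a fixed conjunctive query $\Q$ and a fixed $M$, we study the problem
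\[
\RA(\Q,M)=\{(D,\bar c)\mid D'\models\Q[\bar c]\mbox{ for every MRI $D'$ of $D$}\}.
\]
All reductions are many-one.

\section{Short Chases and Earlier Bounds}\label{sec:earlier}

Gardezi, Bertossi and Kiringa \cite{GBK12} exhibited a linear pair with an intractable resolved answer problem. For linear pairs with
\begin{equation}\label{eq:disj}
\RHS(m_1)\cap\RHS(m_2)=\emptyset,
\end{equation}
the papers \cite{GB11,BG13a,BG13b} give a syntactic condition for NP-hardness, and state a dichotomy between PTIME and NP-hardness for transitive similarities.

Condition (\ref{eq:disj}) makes the chase short. The links of $m_1$ never change, so the attributes in $\RHS(m_1)$ have their final values after one step. From then on the links of $m_2$ do not change either, and the second step produces a stable instance.

More generally, the chase has bounded length for \emph{strongly acyclic} sets. These are the sets whose MD graph stays acyclic when attributes connected by $\doteq$ are identified. For them a $\Pi_2^P$ upper bound is given in \cite{GBK12}; see \cite[Section 3]{BG13b}, where membership of the resolved answer problem in NP is left open. The paper \cite{BG13b} also shows an oscillating chase for a cyclic set, and an acyclic set of three MDs that is not strongly acyclic. It counts all linear pairs as strongly acyclic. By Example~\ref{ex:emp}, that requires an assumption such as (\ref{eq:disj}).

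A different semantics, in which matching functions choose the new values, is developed in \cite{BKL13}. We do not consider it here.

\section{Linear Pairs with Overlapping Right-Hand Sides}\label{sec:results}

\begin{definition}\label{def:pairs}\em
(a) $M_1(\approx)$ is the pair of Example~\ref{ex:emp}, on $R(I,J,G,B,C)$.

\noindent (b) $M_2(\approx)$ is the following pair on distinct predicates $R(A,G,B,F)$ and $S(A,G,E,C)$:
\begin{align*}
m_1\colon\ & R[A]=S[A]\ \rightarrow\ R[B]\doteq S[C],\\
m_2\colon\ & R[G]=S[G]\wedge R[B]\approx S[E]\ \rightarrow\ R[F]\doteq S[C].
\end{align*}
(c) $M^*(\approx_1,\dots,\approx_k)$ is the following pair on $R(I,J,G,H,B_1,\dots,B_k,C_1,\dots,C_k)$, with indices taken modulo $k$:
\begin{align*}
m_1\colon\ & R[J]=R[I]\ \rightarrow\ \textstyle\bigwedge_i R[B_i]\doteq R[C_i],\\
m_2\colon\ & R[G]=R[H]\wedge\textstyle\bigwedge_i R[B_i]\approx_i R[B_i]\ \rightarrow\ \bigwedge_i R[C_i]\doteq R[C_{i+1}].
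\end{align*}
In each case, $\Q_0$ is the query $R(\bar x)$ with distinct free variables. \boxend
\end{definition}
All three are linear pairs. In $M_1$ and $M_2$ the right-hand sides share exactly one attribute. The query $\Q_0$ is the simplest changeable attribute query in the sense of \cite{BG13a}.

\begin{theorem}\label{thm:pspace}\em
Let $\approx$ be a similarity under which some two values are dissimilar, and let $M$ be $M_1(\approx)$ or $M_2(\approx)$.
\begin{itemize}
\item[(a)] $\RA(\Q_0,M)$ is PSPACE-hard. If $\approx$ is equality, it is PSPACE-complete.
\item[(b)] For every $n$ there is an instance of size polynomial in $n$ from which every chase sequence that ends in an MRI has at least $2^n-1$ steps. \boxend
\end{itemize}
\end{theorem}
So the $\Pi_2^P$ bound does not extend to all linear pairs, even with equality and distinct predicates, unless $\Pi_2^P=\mbox{PSPACE}$. With equality the lower bound cannot be raised, since our PSPACE algorithm works for every set of MDs and every conjunctive query. With other common similarities there is no algorithm at all.

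\begin{theorem}\label{thm:undec}\em
Neither $\RA(\Q_0,M)$ nor its complement is recursively enumerable in each of the following cases.
\begin{itemize}
\item[(a)] $M=M_1(\approx)$ over $\mathbb N$, where $x\approx y$ iff $|x-y|\le\delta$, for any fixed integer $\delta\ge1$.
\item[(b)] $M=M_1(\approx)$ over the words on any fixed nonempty finite alphabet, where $x\approx y$ iff the edit distance of $x$ and $y$ is at most one.
\item[(c)] $M=M^*(\approx_1,\approx_2)$ over $\mathbb N$, where $x\approx_1y$ iff $\lfloor x/2\rfloor=\lfloor y/2\rfloor$, and $x\approx_2y$ iff $\lceil x/2\rceil=\lceil y/2\rceil$. \boxend
\end{itemize}
\end{theorem}
The similarities in (c) are transitive, so this pair meets every hypothesis of the dichotomy in \cite[Theorem 2]{BG13a} except (\ref{eq:disj}). The overlap is essential in (a) and (c). With these similarities, a chase of two steps from a given instance can be described in Presburger arithmetic, so resolved answers are decidable for every linear pair satisfying (\ref{eq:disj}).

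The last result shows that restricting arbitrary sets of MDs to linear pairs does not lower the worst-case complexity, whatever the polynomial-time similarities are.

\begin{theorem}\label{thm:univ}\em
Let $\approx_1,\dots,\approx_k$ be similarities decidable in polynomial time, one of which is equality. Let $M$ be any finite set of MDs that uses only these similarities, and let $\Q$ be any conjunctive query. Then $\RA(\Q,M)$ reduces in polynomial time to $\RA(\Q_0,M^*(\approx_1,\dots,\approx_k))$. \boxend
\end{theorem}
These theorems concern the pairs of Definition~\ref{def:pairs}. We do not classify all overlapping pairs. In particular, we leave open what happens when the comparison on $G$ is removed.

\section{Running a Transition System in the Chase}\label{sec:sim}

The difficulty in programming the chase is that it need not copy values. Wherever there is a conflict, it may write any value at all. We first express the chase in terms of registers and switches. We then build a network in which an incorrect choice either incurs a permanent cost or freezes the computation.

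\subsection{Switch Networks}

\begin{definition}\em
A \emph{network} has finitely many \emph{registers}, each with an initial value, and finitely many \emph{switches}. A switch has two registers as \emph{endpoints}. It also has a \emph{condition}, which is a disjunction of similarity atoms $X\approx Y$ on arbitrary registers. A register that is not an endpoint of any switch is a \emph{constant}. The \emph{buffered version} of a network gives each switch a new register, its \emph{buffer}, as a third endpoint. The buffer starts with the value of the first endpoint.

A \emph{state} assigns values to the registers. A switch is \emph{closed} if its condition holds, and it then connects its endpoints. A \emph{step} gives each non-uniform connected component one arbitrary value, and changes nothing else. A state is \emph{stable} if all components are uniform. A \emph{run} is a finite sequence of steps from the initial state to a stable state. \boxend
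\end{definition}
We assume that every network has a constant $O$, whose value we call $0$.

\begin{lemma}\label{lem:encode}\em
Consider a network and a pair $M$ of one of the following kinds.
\begin{itemize}
\item[(a)] The network uses only $\approx$, and $M=M_1(\approx)$.
\item[(b)] The network is the buffered version of one in which every condition has the form $X\approx c_1\vee\dots\vee X\approx c_e$ with constants $c_i$, and $M=M_2(\approx)$.
\item[(c)] The network uses only $\approx_1,\dots,\approx_k$, and $M=M^*(\approx_1,\dots,\approx_k)$.
\end{itemize}
One can build in polynomial time an instance $D$, with disjoint nonempty sets of positions for the registers, such that:
\begin{itemize}
\item[(i)] During a chase, the positions of a register always share one value, and positions outside the registers never change. The chase steps are exactly the steps of the network.
\item[(ii)] Every register $X$ other than a buffer has an $R$-tuple, identified by its $G$-value, in which one position belongs to $X$ and the others never change. Copies of this tuple with new $G$-values (and new $H$-values in case (c)) can be added without affecting (i).
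\end{itemize}
\end{lemma}

\begin{proof}
We use distinct domain values as names of registers. Each position of a register starts with the initial value of that register. Values in $G$ and $H$ are all different unless stated otherwise.

(a) Write $\tp{X,P}$ for a tuple with $J=X$ and $I=P$. Its $B$-position belongs to $X$ and its $C$-position to $P$. For each register $X$, create $\tp{X,O}$ and $\tp{O,X}$. Rule $m_1$ permanently links every $B$-position of $X$ with every $C$-position of $X$, and it links nothing else. Both kinds of position exist, so the positions of $X$ are always connected.

For each switch with endpoints $P,P'$, and each atom $X\approx Y$ in its condition, create $\tp{X,P}$ and $\tp{Y,P'}$ with a common $G$-value. Rule $m_2$ links their $C$-positions exactly when the atom holds. So the classes correspond to the components of the network, which gives (i). The tuple $\tp{O,X}$ gives (ii).

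(b) The positions of a non-buffer register $X$ are the $R[B]$- and $S[C]$-positions of the tuples with $A=X$. Create one such $R$-tuple with $F=0$ and one such $S$-tuple with $E=0$. Then $m_1$ keeps the positions of $X$ connected, and the $R$-tuple gives (ii).

For a switch with condition $\bigvee_i X\approx c_i$ and endpoints $P,P'$, create the following tuples, all with a common $G$-value. There is one $R$-tuple with $A=X$; its $F$-position is the buffer. For each $i$ there are two $S$-tuples holding the value of $c_i$ in $E$, one with $A=P$ and one with $A=P'$. If the condition holds, $m_2$ links the buffer to both $P$ and $P'$. Otherwise it creates no link among these tuples.

(c) Give each register $X$ the $k$ names $X^1,\dots,X^k$, with indices modulo $k$. Write $\tp{X^i,P^l}$ for a tuple with $J=X^i$ and $I=P^l$. Its $B_i$-position belongs to $X$ and its $C_l$-position to $P$. Its other $B$- and $C$-positions are \emph{idle} and hold $0$. To \emph{couple} $t$ to $t'$ is to set $t[G]=t'[H]$. Create:
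\begin{itemize}
\item $\tp{X^i,O^1}$ and $\tp{O^1,X^i}$, for all $X$ and $i$;
\item a further tuple $\tp{O^1,X^i}$ coupled to a further tuple $\tp{O^1,X^{i+1}}$, for all $X$ and $i$;
\item $\tp{X^i,P^1}$ coupled to $\tp{Y^i,(P')^2}$, for each switch with endpoints $P,P'$ and each atom $X\approx_iY$ in its condition.
\end{itemize}
Both rules link idle positions only to idle positions, so these hold $0$ forever. By the first item, $m_1$ connects the positions of $X$ that go with one name. The couples in the second item always satisfy the left-hand side of $m_2$, and connect the $k$ names. A couple in the third item satisfies it exactly when $X\approx_iY$, and then links $P$ to $P'$. This gives (i). The uncoupled tuple $\tp{O^1,X^1}$ gives (ii). \boxend
\end{proof}

\subsection{From Transition Systems to Networks}

\begin{definition}\label{def:system}\em
A \emph{system} $\Sigma$ has a tuple $\bar x$ of Boolean variables and data variables, the latter ranging over the domain. A \emph{configuration} assigns values to $\bar x$. The system has an initial configuration, a step relation $\theta(\bar x,\bar x')$, and \emph{goals} $\gamma_0(\bar x),\dots,\gamma_r(\bar x)$. The step relation and the goals are given by Boolean circuits of fan-in at most two. Their inputs are Boolean variables, and similarity atoms on data variables and domain constants. The system is \emph{Boolean} if it has no data variables and no atoms.

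A \emph{computation} is a finite sequence of $\theta$-steps from the initial configuration. We require goals to be \emph{persistent}: once true in a computation, they stay true. The \emph{score} of a configuration counts $1$ for $\gamma_0$ if it holds, and $2$ for each other goal that holds. The largest score of a reachable configuration is $\opt(\Sigma)$. \boxend
\end{definition}
Fix one of the available similarities, $\approx$, and two values $0\not\approx1$. We assume that the similarities in the atoms of $\Sigma$, if any, are decidable in polynomial time. We construct a network $\mathcal N(\Sigma)$ in polynomial time. It has constants for $0$, $1$ and the domain constants in the circuits.

\paragraph{Variables.}
There are two \emph{banks} $(\bar x_0,d_0)$ and $(\bar x_1,d_1)$, each a copy of $\bar x$ with an extra Boolean flag. There are also a Boolean \emph{phase} $\kappa$ and Boolean variables $g_0,\dots,g_r$. Bank $\kappa$ is the \emph{current} bank. Let $\Psi$ be a circuit stating that, for both $i\in\{0,1\}$,
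\begin{equation}\label{eq:psi}
\kappa=i\ \Rightarrow\ \Big(d_{1-i}\vee\big(\neg d_i\wedge\theta(\bar x_{1-i},\bar x_i)\big)\Big)\wedge\bigwedge_j\big(g_j\Rightarrow\gamma_j(\bar x_i)\big).
\end{equation}
The flags are there because the initial configuration need not have a predecessor. As in Tseitin's encoding \cite{Tse68}, add an auxiliary Boolean variable for each gate of $\Psi$, and one, $z_\alpha$, for each atom $\alpha$ of $\Psi$. Let $V$ be the set of all these variables. Each of them is a register.

We express $\Psi$ by two kinds of constraint. The \emph{required clauses} are
\[
z\approx0\vee z\approx1\quad\mbox{for each Boolean $z\in V$},\qquad z_\alpha\approx0\vee\alpha\quad\mbox{for each atom $\alpha$}.
\]
List them as $\pi_1,\dots,\pi_p$. The \emph{forbidden conjunctions} are:
\begin{itemize}
\item $z\approx0\wedge z\approx1$ for each Boolean $z\in V$, and $z_\alpha\approx0\wedge\alpha$ for each atom $\alpha$;
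\item for each gate and each assignment of bits to its inputs and output that violates its truth table, the conjunction of atoms $z\approx b$ describing that assignment;
\item $z\approx0$ for the variable $z$ of the output gate.
\end{itemize}
A state is \emph{legal} if all required clauses hold and no forbidden conjunction holds. In a legal state each Boolean variable is similar to exactly one of $0$ and $1$, so it denotes a bit, and $\Psi$ is true. Conversely, any values that satisfy $\Psi$ give a legal state once the auxiliary variables are evaluated.

Initially both banks hold the initial configuration, $d_1=1$, and $d_0$, $\kappa$ and all $g_j$ are $0$. The auxiliary variables are evaluated accordingly. This state is legal.

\paragraph{Gadgets.}
There are also \emph{reward} registers $T_0,\dots,T_r$, with initial value $1$. The following gadgets contain all remaining registers and all switches. Some registers are designated as \emph{protected}.
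\begin{enumerate}
\item \emph{Alarms.} For each forbidden conjunction $\alpha_1\wedge\dots\wedge\alpha_e$, take new registers $N_0,\dots,N_e$. Join $N_{h-1}$ and $N_h$ by a switch with condition $\alpha_h$. Initially $N_e$ is $1$ and the others are $0$. Both $N_0$ and $N_e$ are protected.

\item \emph{Lines.} For each $v\in V\cup\{T_0,\dots,T_r\}$, let $v^{(0)}=v$ and take new registers $v^{(1)},\dots,v^{(p)}$ with the initial value of $v$. Join $v^{(h-1)}$ and $v^{(h)}$ by a switch with condition $\pi_h$.

\item \emph{Feeders.} For each $i\in\{0,1\}$ and each $v\in V$ outside bank $i$, take new registers $f,f',f''$, the \emph{$i$-feeder} of $v$. Their initial values differ from each other and from that of $v$. Join $v^{(p)}$ and $f$ under the condition $\kappa\approx i$. Join $f$ and $f'$, and also $f'$ and $f''$, under the condition $\kappa\approx1-i$.

\item \emph{Rewards.} For each $j$, take a protected register $Z_j$ with initial value $0$, and a register $T'_j$ with initial value $1$. Join $T_j$ and $Z_j$ under the condition $g_j\approx0$. Join $T_j^{(p)}$ and $T'_j$ under the condition $g_j\approx1$.
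\end{enumerate}
Feeders supply the conflicts that allow variables to change. A false required clause cuts every line, and so separates all variables from their feeders. The first step makes $T_j$ equal to $Z_j$, and only reaching the goal $\gamma_j$ allows them to differ again.

A run is \emph{intact} if every protected register has its initial value in the last state. The next two lemmas hold both for $\mathcal N(\Sigma)$ and for its buffered version. In the latter, any part of the network is understood to include the buffers of the switches whose two original endpoints it contains.

\begin{lemma}\label{lem:sound}\em
For every intact run there is a computation, with at most as many steps, such that $T_j$ ends with value $0$ whenever $\gamma_j$ is false in the last configuration of the computation.
\end{lemma}

\begin{proof}
Let $\sigma_0,\sigma_1,\dots$ be the run, with its last state repeated forever. Every component of $\sigma_t$ is uniform in $\sigma_{t+1}$. Call a set of registers \emph{sealed} in a state if it is uniform and no closed switch has endpoints both inside and outside it. A sealed set keeps its values in the next step.

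If a forbidden conjunction holds in $\sigma_t$, its whole alarm is uniform in $\sigma_{t+1}$, and is sealed from then on. Then $N_0$ and $N_e$ end with the same value, which is impossible in an intact run. So no forbidden conjunction ever holds.

Let $\tau\ge1$ be the first time at which the state is not legal, or $\tau=\infty$ if there is none. All lines are connected at the times $t<\tau$. They start uniform, so they are uniform at all finite times $t\le\tau$.

Let $t<\tau$, and let $\kappa$ denote $i$ in $\sigma_t$. A variable of bank $i$ has only a $(1-i)$-feeder, and the switch to this feeder is open. Its line is therefore sealed, and bank $i$ is unchanged in $\sigma_{t+1}$. Suppose that $\sigma_{t+1}$ is also legal, and that $d_i$ denotes $0$. If $\kappa$ still denotes $i$, the current bank is as before. If $\kappa$ now denotes $1-i$, then (\ref{eq:psi}) gives $d_{1-i}=0$ and $\theta(\bar x_i,\bar x_{1-i})$. By induction, the flag of the current bank is $0$ at all times before $\tau$, and the current configurations form a computation with one step for each change of phase.

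Let $\gamma_j$ be false at the end of this computation. By persistence it is false throughout, so $g_j$ denotes $0$ at all times $t<\tau$. The line of $T_j$ together with $Z_j$ is connected at each such time, and hence uniform at time $t+1$. If $\tau=\infty$, it follows that $T_j$ ends with the value of $Z_j$, which is $0$.

If $\tau$ is finite, some required clause $\pi_h$ is false in $\sigma_\tau$. Consider the initial segments $\{v^{(0)},\dots,v^{(h-1)}\}$ for $v\in V$, and the set $\{Z_j,T_j^{(0)},\dots,T_j^{(h-1)}\}$. Each is uniform in $\sigma_\tau$, and the only switch leaving it has condition $\pi_h$. So all of them are sealed. The clause $\pi_h$ mentions only constants and registers in $V$, so it is still false in the next state. By induction these sets stay sealed forever. Again $T_j$ ends with the value of $Z_j$, which is $0$. \boxend
\end{proof}

\begin{lemma}\label{lem:complete}\em
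For every computation $\bar a_0,\dots,\bar a_\ell$ there is an intact run in which $T_j$ ends with value $1$ whenever $\gamma_j(\bar a_\ell)$ holds.
\end{lemma}

\begin{proof}
We first prescribe the values of $V$. At time $t$, for $1\le t\le\ell$, let $\kappa=t\bmod2$. The current bank holds $\bar a_t$, the other bank holds $\bar a_{t-1}$, and both flags and all $g_j$ are $0$. At time $\ell+1$, the phase and the banks are as at time $\ell$, and $g_j$ is the truth value of $\gamma_j(\bar a_\ell)$. Auxiliary variables are always evaluated correctly. All these states are legal, and a step that starts in phase $i$ changes no variable of bank $i$. Choose a value $\rho$ that no variable in $V$ takes at the times $0,\dots,\ell+1$.

Consider the step from a time $t\le\ell$, in phase $i$. We treat the components by type.
\begin{itemize}
\item The three registers of a $(1-i)$-feeder form a component, and we give it the value $\rho$. This is allowed because it is not uniform. On the first such occasion, $f'\neq f''$. On later occasions $f'$ holds $\rho$, whereas $f$ received a value of its variable in the preceding step.
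\item For $v\in V$ outside bank $i$, the line of $v$ forms a component with the register $f$ of its $i$-feeder. This $f$ holds its initial value if $t=0$, and $\rho$ otherwise. So the component is not uniform, and we give it the next prescribed value of $v$. The lines of bank $i$ are uniform components and do not change.
\item The line of $T_j$ forms a component with $Z_j$. It receives, or keeps, the value $0$.
\item The state is legal, so the two protected ends of an alarm lie in different components. Each of these receives, or keeps, the value of its protected register. Other non-uniform components of the alarm receive any value.
\end{itemize}
In the step from time $\ell+1$, keep the values of $V$ and of the protected registers. This is possible because no component contains two of these registers. If $g_j=1$, the line of $T_j$ is now connected to $T'_j$ and not to $Z_j$. The line holds $0$ and $T'_j$ holds $1$, so we may give this component the value $1$. No condition changes in this step. Hence the resulting state is stable. \boxend
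\end{proof}

\subsection{Using the Minimality of Changes}

\begin{proposition}\label{prop:main}\em
Let $M$ be one of the pairs of Definition~\ref{def:pairs}, and suppose that two values are dissimilar under $\approx$ (for $M^*$, under some $\approx_i$). Let $\Sigma$ be a system whose atoms, if any, use only $\approx$ (for $M^*$, the $\approx_i$) and can be evaluated in polynomial time. For $M_2$, let $\Sigma$ be Boolean. One can compute from $\Sigma$, in polynomial time, an instance $D$ and tuples $\bar c_0,\bar c_1$ such that, for $b\in\{0,1\}$,
\[
(D,\bar c_b)\in\RA(\Q_0,M)\quad\mbox{iff}\quad\opt(\Sigma)\equiv b\pmod2.
\]
Moreover, every chase sequence from $D$ to an MRI has at least as many steps as a shortest computation that reaches the score $\opt(\Sigma)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:encode} to $\mathcal N(\Sigma)$, or to its buffered version in the case of $M_2$. For a Boolean system every condition has the form $z\approx0$, $z\approx1$ or $z\approx0\vee z\approx1$, as case (b) of that lemma requires.

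Let $w$ be one more than the number of positions in the resulting instance. Using Lemma~\ref{lem:encode}(ii), add tuples until $T_0$ has exactly $w$ positions, every other $T_j$ has $2w$, and every protected register has $(2r+2)w$. This is $D$.

The \emph{gain} of a run counts $1$ if $T_0$ ends with value $1$, and $2$ for each other $T_j$ that does. An intact run of gain $g$ has cost
\[
(2r+1-g)\,w+e,\qquad 0\le e<w,
\]
where $e$ counts the changes outside the reward registers. A run that is not intact costs at least $(2r+2)w$, which is more.

By Lemma~\ref{lem:complete}, some intact run has gain at least $\opt(\Sigma)$. So every run that ends in an MRI is intact and has gain at least $\opt(\Sigma)$. Take the computation that Lemma~\ref{lem:sound} gives for such a run. The gain is at most the final score of this computation, which is at most $\opt(\Sigma)$. Hence these three numbers are equal. It follows that $T_j$ ends with $1$ for every goal that the computation reaches, and with $0$ for the others. This proves the claim about lengths, and shows that $T_0$ has the value $\opt(\Sigma)\bmod2$ in every MRI.

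Let $\bar c_b$ be the tuple that Lemma~\ref{lem:encode}(ii) provides for $T_0$, with $b$ in the position belonging to $T_0$. No other tuple has its $G$-value. So $\bar c_b$ is in an MRI exactly when $T_0$ has the value $b$ there. \boxend
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

For a system with the single goal $\gamma_0$, the number $\opt(\Sigma)$ is $1$ if the goal is reachable and $0$ otherwise. Proposition~\ref{prop:main} thus reduces both reachability and its complement to $\RA(\Q_0,M)$.

\subsection{Proof of Theorem~\ref{thm:pspace}}

A polynomial-space Turing machine on a given input is described by a Boolean system of polynomial size. The goal is acceptance, and accepting configurations have no successor. Proposition~\ref{prop:main} gives PSPACE-hardness. For (b), use an $n$-bit counter that starts at zero, adds one in each step, and stops at the goal $2^n-1$.

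For the upper bound, let $M$ be any set of MDs that uses only equality, and let $\Q$ be any conjunctive query. Let $D$ have $N$ positions, and let $K$ be the set of values in $D$, $\Q$ and $\bar c$. Chase steps, stability, cost and the truth of $\Q[\bar c]$ are invariant under permutations of the domain that fix $K$ pointwise. Two consecutive instances contain at most $2N$ values. By renaming values step by step, we can therefore confine any chase sequence to $K$ and a fixed set of $2N$ further values, while preserving its final cost and the final truth value of $\Q[\bar c]$.

Such a sequence can be guessed while storing only two instances at a time. By Savitch's theorem \cite{Sav70}, we can decide in polynomial space whether there is a resolved instance of cost at most $c$, and whether there is one that also falsifies $\Q[\bar c]$. Find the least $c\le N$ for which the first answer is yes, and accept iff the second answer is no. \boxend

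\subsection{Proof of Theorem~\ref{thm:undec}}

Whether a given two-counter machine halts when started with empty counters is a complete recursively enumerable problem \cite{Min67}. It suffices to translate such a machine into a system whose goal is halting. Then the halting problem and its complement both reduce to $\RA(\Q_0,M)$.

We use values $u_0,u_1,\dots$ and an existential formula $\eta(x,y)$, built from atoms $\approx$ and their negations, with two properties:
\begin{itemize}
\item[(P1)] $u_i\approx u_j$ iff $|i-j|\le1$.
\item[(P2)] For $n\ge1$, the formula $\eta(u_n,y)$ holds for $y=u_{n-1}$ and $y=u_{n+1}$, and for no $y$ outside $\{u_{n-1},u_n,u_{n+1}\}$.
\end{itemize}

\paragraph{Counters.}
Represent a counter with value $c$ by two data variables $(x,y)=(u_m,u_{m+1})$, where $m=c+2$. The counter is zero iff $x\approx u_1$. Define
\begin{align*}
\varphi_2(z)&:\ \eta(y,z)\wedge z\not\approx x, &
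\varphi_1(z)&:\ \exists z'\,\big(\varphi_2(z')\wedge\eta(z',z)\wedge z\approx x\big),\\
\varphi_{-1}(z)&:\ \eta(x,z)\wedge z\not\approx y, &
\varphi_0(z)&:\ \exists z'\,\big(\varphi_{-1}(z')\wedge\eta(z',z)\wedge z\approx y\big).
\end{align*}
By (P1) and (P2), $\varphi_e(z)$ holds exactly for $z=u_{m+e}$. So adding $e\in\{-1,0,1\}$ to the counter is expressed by $\varphi_e(x')\wedge\varphi_{e+1}(y')$. Only nonzero counters are decremented, so $m\ge2$ throughout.

With Boolean variables for the current instruction, one step of the machine is now an existential formula. Replace its quantified variables by additional data variables of the new configuration, which the following step ignores. This gives the circuit $\theta$. Halting configurations have no successor, so the goal is persistent.

It remains to find the $u_n$ and $\eta$. Call two values \emph{separated} if some value is similar to exactly one of them. This is an existential condition, and separated values are distinct.

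\paragraph{Case (a).}
Let $u_n=(n+1)\delta$, so that (P1) holds. Let $\eta(x,y)$ say that $x\approx y$ and that there are $\delta$ pairwise separated values similar to $y$ but not to $x$. At most $|x-y|$ values are similar to $y$ but not to $x$, so $\eta(x,y)$ implies $|x-y|=\delta$. Conversely, if $|x-y|=\delta$ and $x,y\ge\delta$, there are exactly $\delta$ such values. Any two numbers $z<z'$ are separated by $z'+\delta$. This proves (P2).

\paragraph{Case (b).}
Let the alphabet have $q$ letters. If $q=1$, this is case (a) with $\delta=1$. Otherwise fix distinct letters $a,b$, put $h=q+5$, and let $u_n=a^{n+h}$. Then (P1) holds. Let $\eta(x,y)$ say that $x\approx y$ and that there are $h$ pairwise separated words similar to both $x$ and $y$.

Suppose that $\{x,y\}=\{a^s,a^{s+1}\}$ with $s\ge h$. The words $z_i=a^iba^{s-i}$, for $1\le i\le h$, are similar to both. The word $a^ibba^{s-i}$ is similar to $z_i$ and to no other $z_j$, since the single edit must delete a $b$. So $\eta(x,y)$ holds.

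Now let $x=a^s$, and let $y\approx x$ contain a letter other than $a$. The words similar to $x$ are $a^{s-1}$, $a^s$, $a^{s+1}$, and the words of length $s$ or $s+1$ with exactly one letter other than $a$. The word $y$ is of the last kind. Let $z$ be a word of that kind with $z\approx y$.
\begin{itemize}
\item If $|z|=|y|$, the exceptional letters of $z$ and $y$ are in the same place. This leaves $q-1$ choices for $z$.
\item Otherwise $z$ has the other of the two lengths. It arises from $y$ by inserting an $a$ (if $|y|=s$) or deleting an $a$ (if $|y|=s+1$), before or after the exceptional letter. This leaves at most two choices.
\end{itemize}
So at most $3+(q-1)+2<h$ words are similar to both $x$ and $y$, and $\eta(x,y)$ fails. This proves (P2).

\paragraph{Case (c).}
We have $|x-y|\le1$ iff $x\approx_1y$ or $x\approx_2y$. Substitute this disjunction for each atom in the system of case (a) with $\delta=1$, and apply Proposition~\ref{prop:main} to $M^*(\approx_1,\approx_2)$. \boxend

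\subsection{Proof of Theorem~\ref{thm:univ}}

Let $(D,\bar c)$ be an input to $\RA(\Q,M)$, where $D$ has $N$ positions. We define a system $\Sigma$ with one data variable for each position, so that configurations are instances. The initial configuration is $D$, and $\theta$ is the chase step for $M$. The goal $\gamma_0$ says that the instance is stable and falsifies $\Q[\bar c]$. For $1\le j\le N$, the goal $\gamma_j$ says that the instance is stable and that position $j$ has the same value as in $D$.

The links, the classes, the step relation and the goals can be computed in polynomial time from the truth values of the similarity atoms on the variables and on the constants in $D$, $\Q$ and $\bar c$. Here we use that equality is one of the similarities. So the required circuits can be built in polynomial time. A stable instance has only itself as a successor, so the goals are persistent.

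An unstable instance has score $0$. A resolved instance of cost $c$ has score $2(N-c)+1$ if it falsifies $\Q[\bar c]$, and $2(N-c)$ otherwise. Resolved instances exist. Hence $\opt(\Sigma)$ is even exactly when every MRI of $D$ satisfies $\Q[\bar c]$. Proposition~\ref{prop:main}, with $b=0$, gives the reduction. \boxend

\end{document}
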